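\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\Hh}{\mathbb H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\Gtwo}{\mathcal G^{(2)}}
\newcommand{\Rtwo}{\mathcal R^{(2)}}
\newcommand{\fo}{\mathfrak o}
\newcommand{\fg}{\mathfrak g}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
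\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Off-diagonal eigenvector overlaps\\ for sums of randomly rotated non-Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a limit formula for the off-diagonal Chalker--Mehlig overlaps of
$A+UBU^*$, where $U$ is Haar unitary and $A,B$ are deterministic, bounded and
convergent in $*$-distribution. The limit of $B$ may be any non-scalar operator.
The limit of $A$ must not satisfy a quadratic equation, nor be normal with
spectrum on a line or a circle. At any two distinct bulk points, the mean trace
of a product of two resolvents, taken \emph{without regularization}, converges
to the $4\times4$ expression predicted by Bousseyroux with replicas. The overlap
density converges there as a distribution. Its limit has a universal inverse
fourth-power singularity wherever the eigenvalue density is positive. The
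convergence extends to correlated pairs of sums under a non-degeneracy
condition on the $4\times4$ kernel.
\end{abstract}

\section{Introduction}

Take a complex $N\times N$ matrix $M$, and denote by $P_\lambda$ its Riesz
projector at an eigenvalue $\lambda$. The overlap of two eigenvalues is
\begin{equation}\label{eq:O}
 \mathcal O_{\lambda\mu}:=\Tr P_\lambda P_\mu^* .
\end{equation}
For simple eigenvalues, with right and left eigenvectors normalized by
$L_\lambda^*R_\lambda=1$, this equals $(L_\lambda^*L_\mu)(R_\mu^*R_\lambda)$.
The off-diagonal overlaps vanish when $M$ is normal. For a diagonalizable
matrix, the overlaps are the coefficients in the expansion of $\Tr f(M)g(M)^*$,
so they describe, for instance, transient growth under $e^{tM}$.

The study of their averages goes back to Chalker and Mehlig \cite{CM,MC}. To our
knowledge, the off-diagonal average has been computed rigorously only in exactly
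solvable ensembles \cite{BD,ATTZ,CR,Dubach}. Beyond these, one has upper bounds
\cite{BZ,CEX} and, for independent entries, the law of a diagonal overlap
\cite{Osman}. Planar diagrams give predictions for much larger classes
\cite{Janik,NT}.

Recently Bousseyroux \cite{B}, extending the spherical transform of \cite{BP},
derived with replicas a $4\times4$ formula for rotationally invariant
ensembles. Its kernel is additive, so it predicts the overlaps of every sum
$A+UBU^*$. That derivation leaves three questions open. Which branch of the
transforms should be used? Is the $4\times4$ matrix invertible? Does the formula
describe the eigenvectors of the finite matrix?

The last question is the main one. The formula is obtained by sending
$N\to\infty$ at a fixed regularization $\eta$, and then $\eta\to0$. The overlaps
require the opposite order, and the difference cannot be dismissed by its size.
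A single pair of singular values of order $1/N$, whose singular vectors have
scalar products of order $N^{-1/2}$, contributes a term of order one to the
correlator.

We answer the three questions in the bulk, for all bounded deterministic $A,B$
whose limits satisfy the algebraic Assumption~\ref{ass}. No Gaussian component,
bi-invariance or smoothness of a spectral measure is needed.
Sections~\ref{sec:one} and~\ref{sec:kernel} fix the branch and prove
invertibility at distinct bulk points. Section~\ref{sec:main} states the limit
theorem and derives the short-distance singularity of the limit.
Section~\ref{sec:pairs} covers correlated pairs.

The proof is in Appendix~\ref{app}. Its central step is a Ward identity. We
construct a vector field on the unitary group that rotates the relative phase of
the lowest left and right singular vectors and has almost no divergence.
Integration by parts along this field shows that the mean correlator is almost
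independent of $\eta$ across the microscopic scale. A dimension count then
controls the extremely small singular values.

\section{Setting and observables}\label{sec:setting}

We consider
\[
 M=A+UBU^*,
\]
with $U$ Haar distributed on $\mathrm U(N)$. The matrices $A,B$ are
deterministic and bounded in norm uniformly in $N$. They converge in
$*$-distribution to elements $a,b$ of a von Neumann algebra $\mathcal A$ with a
faithful normal tracial state $\tau$. We take $a$ and $b$ to be $*$-free.

\begin{assumption}\label{ass}
The operator $b$ is not scalar. The operator $a$ satisfies no polynomial
equation of degree two, and it is not a normal operator with spectrum in a line
or a circle.
\end{assumption}

The condition on $a$ says that each of the families
\begin{equation}\label{eq:indep}
 \{1,a,a^2\},\qquad\{1,a,a^*,a^*a\},\qquad\{1,a,a^*,aa^*\}
\end{equation}
is linearly independent. Indeed, a relation in one of the last two families can
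be taken self-adjoint, and every isometry in $\mathcal A$ is unitary.

For a test function $\varphi$ supported away from the diagonal of $\C^2$, the
off-diagonal overlap density is defined by
\begin{equation}\label{eq:O2}
 O_N^{(2)}(\varphi):=\frac1N\,\E\sum_{\lambda,\mu}
 \varphi(\lambda,\mu)\,\mathcal O_{\lambda\mu}.
\end{equation}

\subsection{Hermitization}

We write $\tr=\frac1N\Tr$, both on $M_N$ and on $M_2\otimes M_N$. The symbol
$\av{\cdot}$ denotes the $M_2$-valued block trace, either
$\mathrm{id}\otimes\tr$ or $\mathrm{id}\otimes\tau$. The matrix units of $M_2$
are $E_{\alpha\beta}$, and
\[
 \hat x=\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad
 Z=Z(\eta,z)=\begin{pmatrix}i\eta&z\\\bar z&i\eta\end{pmatrix},\qquad
 \sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
With $Y=z-M$ and $\eta>0$, the hermitized resolvent is
\begin{equation}\label{eq:G}
 G=(Z-\hat M)^{-1}=\begin{pmatrix}-iI^L&S\\S^*&-iI^R\end{pmatrix},
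\end{equation}
where
\[
 S=Y(Y^*Y+\eta^2)^{-1},\quad
 I^L=\eta(YY^*+\eta^2)^{-1},\quad I^R=\eta(Y^*Y+\eta^2)^{-1}.
\]
Note that $G^*=-\sigma G\sigma$ and $\tr I^L=\tr I^R$. The opposite sign of
$i\eta$ is used in \cite{B}; this does not affect $S$.

\subsection{The unregularized correlator}

Our main object is
\begin{equation}\label{eq:DN}
 D_N(z_1,z_2):=\E\tr\bigl[(z_1-M)^{-1}\bigl((z_2-M)^{-1}\bigr)^*\bigr],
\end{equation}
that is, $\E\tr S_1^*S_2$ at $\eta=0$. In a region where the resolvent has only
simple poles,
\begin{equation}\label{eq:dbar}
 \partial_{\bar z}(z-M)^{-1}=\pi\sum_\lambda P_\lambda\,\delta_\lambda .
\end{equation}
Thus $O_N^{(2)}=\pi^{-2}\partial_{\bar z_1}\partial_{z_2}D_N$, provided that the
expectations exist. Their existence is part of Theorem~\ref{thm:main}.

\section{One-point recap: subordination}\label{sec:one}

Let $\Hh=\{Z(\nu,\zeta):\nu>0,\ \zeta\in\C\}$. For $\omega\in M_2$ with
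$\Im\omega>0$, set
\[
 \cG_a(\omega)=\av{(\omega-\hat a)^{-1}},\qquad
 h_a(\omega)=\cG_a(\omega)^{-1}-\omega .
\]
The map $h_a$ sends $\Hh$ into its closure. The subordination equations are
\begin{equation}\label{eq:sub}
 \omega_b=Z+h_a(\omega_a),\qquad\omega_a=Z+h_b(\omega_b).
\end{equation}
For a solution in $\Hh^2$, we write
\begin{equation}\label{eq:cG}
 \cG:=\cG_a(\omega_a)=\cG_b(\omega_b)=(\omega_a+\omega_b-Z)^{-1}
 =\begin{pmatrix}-i\fo&\bar\fg\\\fg&-i\fo\end{pmatrix},\qquad\fo>0.
\end{equation}
We use the following theorem of Belinschi, Mai and Speicher \cite{BMS}; see
also \cite{BSS}. For $\eta>0$, iteration of \eqref{eq:sub} converges, from any
starting point with positive imaginary part, to one and the same solution. This
solution is analytic in $Z$, and $\cG=\av{(Z-\hat a-\hat b)^{-1}}$. Starting the
iteration in $\Hh$ shows that the solution lies in $\Hh^2$.

\begin{definition}[Bulk]
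The bulk $\cB$ is the set of $z$ for which \eqref{eq:sub} has a solution in
$\Hh^2$ at $\eta=0$.
\end{definition}

Given a solution with $\eta\ge0$, let $\nu_a,\nu_b$ be the scalars
$\Im\omega_a,\Im\omega_b$. As in \cite{Lehner}, we centre the resolvents:
\[
 R_a=(\omega_a-\hat a)^{-1},\qquad X_a=\cG^{-1}R_a-1,
\]
and likewise for $b$. We have $R_aR_a^*=R_a^*R_a=-\Im R_a/\nu_a$. Moreover,
$\cG$ is a multiple of a unitary matrix, and
$\nu_a+\nu_b-\eta=\fo/(\fo^2+|\fg|^2)$. Hence
\begin{equation}\label{eq:theta}
 \av{X_a}=0,\qquad
 \av{X_aX_a^*}=\av{X_a^*X_a}=\theta_a:=\frac{\nu_b-\eta}{\nu_a}.
\end{equation}
In particular $\theta_a\theta_b\le1$, with equality exactly when $\eta=0$. Also,
$\theta_a>0$ exactly when $a$ is not scalar.

\begin{remark}\label{rem:bulk}
Under Assumption~\ref{ass}, $\cB$ is the set where $\cG(\eta,z)$ has a finite
limit with $\fo>0$ as $\eta\downarrow0$. One inclusion follows from
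Section~\ref{sec:kernel}. For the other, such a limit forces
$\omega_a,\omega_b$ to stay bounded, with $\nu_a+\nu_b>0$ at a limit point. By
\eqref{eq:theta}, both $\nu_a$ and $\nu_b$ are then positive.
\end{remark}

\section{The two-point kernel}\label{sec:kernel}

\subsection{Definition and contraction}

For $k=1,2$, take a solution of \eqref{eq:sub} at $Z_k=Z(\eta_k,z_k)$. In view of
Section~\ref{sec:pairs}, we let the operators $(a_k,b_k)$ depend on $k$. Define
linear maps on the four-dimensional space $M_2$ by
\[
 (\cG_1\otimes\cG_2)\delta=\cG_1\delta\cG_2,\qquad
 \Gtwo_a\delta=\av{R_{a,1}\delta R_{a,2}},\qquad
 \cK_a=(\cG_1\otimes\cG_2)^{-1}\Gtwo_a-1 ,
\]
and likewise for $b$. Using $R_a^*=-\sigma R_a\sigma$, we find
\begin{equation}\label{eq:K}
 \cK_a\delta=\av{X_{a,1}\,\delta\,\cG_2X_{a,2}}\cG_2^{-1},\qquad
 \cK_a\sigma=\av{X_{a,1}X_{a,2}^*}\,\sigma .
\end{equation}
Exchanging the indices $1$ and $2$ conjugates $\cK_a$ by the involution
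$\delta\mapsto\sigma\delta^*\sigma$. For $p\in M_2$, apply the Cauchy--Schwarz
inequality to $(R_{a,1}-\cG_1)^*p$ and $\delta(R_{a,2}-\cG_2)$. By
\eqref{eq:theta}, this gives
\begin{equation}\label{eq:contr}
 \|\cK_a\delta\|_{\rm HS}\le\sqrt{\theta_{a,1}\theta_{a,2}}\,\|\delta\|_{\rm HS}.
\end{equation}
Therefore $1-\cK_b\cK_a$ is invertible as soon as $\eta_1+\eta_2>0$.

When the two solutions coincide, $\cK_a$ is the derivative of $h_a$. It preserves
$\sigma^\perp=\{\delta:\delta_{11}=\delta_{22}\}$, which is the complexified
tangent space of $\Hh$, and $\cK_a\sigma=\theta_a\sigma$. At $\eta=0$, the matrix
$\sigma$ is thus a null vector of $1-\cK_b\cK_a$.

\begin{definition}[Regularity]\label{def:reg}
A bulk point is \emph{regular} if it has a solution at $\eta=0$ for which, taking
that solution twice, $\ker(1-\cK_b\cK_a)=\C\sigma$. A pair $(z_1,z_2)$ of regular
points is a \emph{regular pair} if the operator $1-\cK_b\cK_a$ built from their
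two solutions is invertible. In that case we set
\begin{equation}\label{eq:G2}
 \Gtwo:=\Gtwo_a\,(1-\cK_b\cK_a)^{-1}(1+\cK_b),\qquad
 D(z_1,z_2):=\bigl[\Gtwo E_{11}\bigr]_{22}.
\end{equation}
\end{definition}

At a regular point, the implicit function theorem in $\Hh^2$ continues the
solution real analytically in $(\eta,z)$. By uniqueness for $\eta>0$, it is the
limit of the subordination functions. This fixes the branch. It also shows that
the regular pairs form an open set, on which $D$ is real analytic. Near a regular
point, the Brown measure of $a+b$ has density
$\rho=\pi^{-1}\partial_{\bar z}\fg$.

\subsection{Invertibility}

\begin{proposition}\label{prop:reg}
Let $a_1=a_2=a$, and suppose that $(a,b_1)$ and $(a,b_2)$ satisfy
Assumption~\ref{ass}. Then every bulk point of $a+b_k$ is regular. A pair of bulk
points is regular unless $z_1-b_1=z_2-b_2$.
\end{proposition}

\begin{proof}
Take two solutions at $\eta=0$, and suppose that $\cK_b\cK_a\delta=\delta\ne0$.
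We must show that $\delta\in\C\sigma$ and $z_1-b_1=z_2-b_2$.

Equality holds in \eqref{eq:contr}. Hence $R_{a,1}^*p-\delta R_{a,2}=q$ for some
$p,q\in M_2$, that is,
\[
 p(\omega_{a,2}-\hat a)-(\omega_{a,1}^*-\hat a)\delta
 =(\omega_{a,1}^*-\hat a)\,q\,(\omega_{a,2}-\hat a).
\]
The diagonal entries of $\hat aq\hat a$ are $q_{22}aa^*$ and $q_{11}a^*a$. All
other diagonal terms lie in the span of $1,a,a^*$. The $(1,2)$ entry of
$\hat aq\hat a$ is $q_{21}a^2$, and the other terms in that entry lie in the span
of $1,a$. The $(2,1)$ entry is similar. By \eqref{eq:indep}, $q=0$.

Independence of $1,a,a^*$ now gives $p\hat a=\hat a\delta$ and
$p\omega_{a,2}=\omega_{a,1}^*\delta$. The first relation means that
$\delta=\diag(\delta_1,\delta_2)$ and $p=\diag(\delta_2,\delta_1)$. The diagonal
entries of the second give $\nu_{a,1}=\nu_{a,2}$ and $\delta_2=-\delta_1$. Its
off-diagonal entries then give $\omega_{a,1}=\omega_{a,2}$.

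Thus $\delta\in\C\sigma$, $\cG_1=\cG_2$, and the two solutions have the same
$\theta_a,\theta_b$. Since $\cK_a\sigma=\theta_a\sigma$, we get
$\cK_b\sigma=\theta_b\sigma$. By \eqref{eq:K},
$\av{X_{b,1}X_{b,2}^*}=\theta_b$, so $X_{b,1}=X_{b,2}$ by \eqref{eq:theta}. This
means that $\omega_{b,1}-\hat b_1=\omega_{b,2}-\hat b_2$. Finally,
$\omega_{b,1}-Z_1=\omega_{b,2}-Z_2$ by \eqref{eq:sub}.
\end{proof}

\subsection{Additivity}

When $\Gtwo_a$ and $\Gtwo_b$ are invertible, put
$\Rtwo_a=(\cG_1\otimes\cG_2)^{-1}-(\Gtwo_a)^{-1}$, and likewise for $b$. This is
the two-point equation of \cite{B} for one summand, read as a definition. Since
$1-\cK_b\cK_a=(1+\cK_a)+(1+\cK_b)-(1+\cK_b)(1+\cK_a)$, formula \eqref{eq:G2}
becomes
\begin{equation}\label{eq:add}
 \Gtwo=\bigl[(\cG_1\otimes\cG_2)^{-1}-\Rtwo_a-\Rtwo_b\bigr]^{-1}.
\end{equation}
This is the prediction of \cite{B} for the sum. The form \eqref{eq:G2} remains
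meaningful where one of the two transforms is singular.

\section{Two-point theorem}\label{sec:main}

Let $\cB_2=\{(z_1,z_2)\in\cB^2:z_1\ne z_2\}$.

\begin{theorem}[Off-diagonal overlaps]\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that Assumption~\ref{ass}
holds. On each compact subset of $\cB_2$, the expectation \eqref{eq:DN} converges
absolutely for large $N$, and
\[
 D_N(z_1,z_2)\longrightarrow D(z_1,z_2)
\]
uniformly. For every $\varphi\in C_c^\infty(\cB_2)$, the sum in \eqref{eq:O2} is
integrable for large $N$, and
\[
 O_N^{(2)}(\varphi)\longrightarrow
 \iint\varphi\,O^{(2)}\,\mathrm d^2z_1\,\mathrm d^2z_2,
 \qquad O^{(2)}:=\frac1{\pi^2}\partial_{\bar z_1}\partial_{z_2}D .
\]
\end{theorem}

By Proposition~\ref{prop:reg}, this is a case of Theorem~\ref{thm:pairs}, which
is proved in Appendix~\ref{app}.

\begin{remark}
Suppose that $A,B$ are random, independent of $U$, and satisfy the hypotheses
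almost surely. Then the theorem applies to conditional expectations given
$(A,B)$. We make no claim about the further average over atypical $(A,B)$. We
also do not treat diagonal overlaps, the spectral edge, or separations that
shrink with $N$.
\end{remark}

The function $O^{(2)}$ depends on $a$ and $b$ in a complicated way, but its
leading singularity involves only two one-point quantities.

\begin{theorem}[Short distances]\label{thm:pole}
Under the hypotheses of Theorem~\ref{thm:main}, let $z\in\cB$ satisfy
$\rho(z)>0$. For distinct $z_1,z_2$ near $z$,
\[
 O^{(2)}(z_1,z_2)=-\frac{\fo(z_1)^2}{\pi^3\rho(z_1)}\,\frac1{|z_1-z_2|^4}
 +O\bigl(|z_1-z_2|^{-3}\bigr).
\]
\end{theorem}

\begin{proof}
Let $d\in M_2$ be diagonal, and obtain $d'$ by exchanging its diagonal entries.
Then $\hat Md=d'\hat M$, so
\[
 G_1(Z_1d-d'Z_2)G_2=dG_2-G_1d'.
\]
Take block traces, and pass to the limit with Lemma~\ref{lem:one} and
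Proposition~\ref{prop:two}(a). Put $w=z_1-z_2$. The choice $d=E_{22}$ gives the
first two identities below. The choice $d=E_{11}$, with the points exchanged,
gives the third by cyclicity of the trace:
\begin{equation}\label{eq:three}
 [\Gtwo E_{12}]_{12}=0,\qquad[\Gtwo E_{12}]_{22}=-\frac{i\fo_2}{w},\qquad
 [\Gtwo E_{11}]_{12}=\frac{i\fo_1}{\bar w}.
\end{equation}

At $(z,z)$, zero is an algebraically simple eigenvalue of $1-\cK_b\cK_a$.
Separating this eigenvalue in \eqref{eq:G2}, we write $\Gtwo$ near $(z,z)$ as an
operator of rank at most one plus a real analytic part $\mathcal T$.
Differentiation of \eqref{eq:sub} gives $\mathcal TE_{12}=-\partial_z\cG$ on the
diagonal. Hence $[\mathcal TE_{12}]_{12}=-\pi\rho$ there.

The $2\times2$ minors of $\Gtwo-\mathcal T$ vanish. With \eqref{eq:three}, this
yields
\[
 (D-\alpha_0)\,\alpha_1=
 \Bigl(\frac{\fo_2}w+\alpha_2\Bigr)\Bigl(\frac{\fo_1}{\bar w}+\alpha_3\Bigr),
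\]
where the $\alpha_j$ are real analytic and $\alpha_1=\pi\rho$ on the diagonal.
Divide by $\alpha_1$ and differentiate.
\end{proof}

The exponent four matches the tail of the microscopic profile conjectured in
\cite{NT}.

\section{Examples}\label{sec:examples}

\subsection{Circular plus normal}

Let $a$ be circular of variance one. Let $b$ be normal and non-scalar, with
spectral measure $\mu_b$. Then $h_a=-\mathcal S\cG_a$ and
$\cK_a=\mathcal S\Gtwo_a$, where $\mathcal S\delta=\diag(\delta_{22},\delta_{11})$
is the covariance map of $\hat a$. In the bulk, $\omega_b=Z(\fo,z)$. With
$\Delta_k(w)=|z_k-w|^2+\fo_k^2$, the number $\fo_k$ is determined by
$\int\Delta_k^{-1}\mathrm d\mu_b=1$.

Formula \eqref{eq:G2} reads $\Gtwo\delta=\Gtwo_b(\delta+\mathcal S\Gtwo\delta)$.
Solving for the diagonal entries gives
\[
 D=\frac{1-\bar p}{|1-p|^2-q^2}-1,\qquad
 p=\int\frac{\overline{(z_1-w)}(z_2-w)}{\Delta_1\Delta_2}\,\mathrm d\mu_b,\qquad
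 q=\int\frac{\fo_1\fo_2}{\Delta_1\Delta_2}\,\mathrm d\mu_b .
\]
Putting $\mu_b=\delta_0$ in this expression gives the Ginibre value
$(1-z_1\bar z_2)|z_1-z_2|^{-2}-1$.

\subsection{Other sums}

An elliptic element with correlation of modulus less than one satisfies the
condition on $a$. Theorem~\ref{thm:main} therefore covers the sum of an elliptic
matrix and a product of two Ginibre matrices, studied numerically in \cite{B},
conditionally on the summands up to a Haar rotation.

The summands need not look random at all. One may take for $A$ a direct sum of
$3\times3$ Jordan blocks, or a diagonal matrix whose entries take, in equal
proportions, four values not on a common line or circle. The matrix $B$ may be a
projection of rank $\lfloor\alpha N\rfloor$, for any $0<\alpha<1$.

\section{Two matrices}\label{sec:pairs}

Let $M_k=A_k+UB_kU^*$ for $k=1,2$, with the same Haar unitary $U$. Replace $M$
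by $M_1$ in the first factor of \eqref{eq:DN}, and by $M_2$ in the second. In
\eqref{eq:O} and \eqref{eq:O2}, take $P_\lambda$ from $M_1$ and $P_\mu$ from
$M_2$. These are the mixed overlaps considered in \cite{B}.

\begin{theorem}[Mixed overlaps]\label{thm:pairs}
Let $(A_1,A_2)$ and $(B_1,B_2)$ be deterministic and uniformly bounded. Suppose
that they converge in joint $*$-distribution to $(a_1,a_2)$ and $(b_1,b_2)$,
respectively. Then the conclusions of Theorem~\ref{thm:main} hold with $\cB_2$
replaced by the set of regular pairs.
\end{theorem}

Assumption~\ref{ass} is not needed here. When it holds for both matrices, with
$A_1=A_2$ and $b_1-b_2$ non-scalar, Proposition~\ref{prop:reg} shows that all
pairs of bulk points are covered, including those with $z_1=z_2$.

\appendix
\section{Proof of the two-point theorem}\label{app}

We prove Theorem~\ref{thm:pairs}. Sections~\ref{a:ibp}--\ref{a:two} treat
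$\eta\gg1/N$. They adapt integration by parts on the unitary group
\cite{PV,Kargin}, its high-moment form \cite{BES}, and the use of two resolvents
with centred insertions \cite{CES,CEHS}. Section~\ref{a:ward} reaches
$\eta=N^{-K}$ for any fixed $K$. The remaining sections reach $\eta=0$.

\subsection{Conventions}

We let $(z_1,z_2)$ depend on $N$ and converge to a regular pair. An estimate that
holds along all such sequences holds locally uniformly. From now on, $B_k$
denotes the \emph{rotated} matrix, so that $M_k=A_k+B_k$ and $U^*B_kU$ is
deterministic. We drop the index $k$ in statements about one matrix. Fix a large
constant $\eta_0$, and set
\[
 \epsilon=1/100,\qquad\eta_+=N^{-1+\epsilon},\qquad\eta_*=N^{-2/3}.
\]

We write $X\prec L$ if $\Pp(|X|>N^cL)\le N^{-C}$ for all $c,C>0$ and large $N$,
uniformly in deterministic parameters. An element of $M_2\otimes M_N$ with bounded
norm has \emph{type A} if it is deterministic. It has \emph{type B} if it equals
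$UDU^*$ with $D$ deterministic. In this appendix, $D$ and $D'$ denote such
insertions. Conjugation by $U^*$ exchanges the roles of $A$ and $B$, and hence
the two types.

Consider \eqref{eq:sub} with $A,B$ in place of $a,b$. The maps $h_A,h_B$ converge
locally uniformly, together with their derivatives. Along the limiting solution,
the linearization in $\Hh^2$ is invertible for all $\eta\in[0,\eta_0]$, by
regularity and \eqref{eq:contr}. For large $N$ there is therefore a deterministic
solution $(\omega_A,\omega_B)$ on this interval. It is uniformly Lipschitz in
$\eta$, and it converges uniformly to $(\omega_a,\omega_b)$. Up to
Section~\ref{a:ward}, the symbols $\cG,R_A,R_B,\cK_A,\cK_B$ refer to this
solution. Note that $R_A$ has type A and $R_B$ has type B.

Finally, put
\[
 I=\diag(I^L,I^R)=\tfrac i2(G+\sigma G\sigma),\qquad
 \xi=\tr I^R,\qquad\Lambda=1+\tr|G| .
\]
Since $|G|=(\hat Y^2+\eta^2)^{-1/2}$, the matrix $\eta|G(\eta)|$ increases with
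$\eta$ and is at most one. Moreover,
\begin{equation}\label{eq:dyadic}
 |G(\eta)|\le C\sum_{j\ge0:\ 2^j\eta\le\eta_0}I(2^j\eta).
\end{equation}

\subsection{Integration by parts}\label{a:ibp}

For anti-Hermitian $\Xi\in M_N$, let
$\partial_\Xi F=\frac{\mathrm d}{\mathrm dt}F(e^{t\Xi}U)|_{t=0}$. Extend this
complex linearly in $\Xi$. Then $\partial_\Xi D=[\Xi,D]$ for $D$ of type B, and
\begin{equation}\label{eq:dG}
 \partial_\Xi G=G[\Xi,\hat B]G=[\Xi,G]-G[\Xi,\hat A]G .
\end{equation}
For a smooth matrix-valued function $\Psi(U)$, set
$\dv\Psi=N^{-2}\sum_{ij}\partial_{e_ie_j^*}\Psi_{ij}$. On $M_2\otimes M_N$ we
apply this blockwise. A term $P\,\Xi\,Q$ in $\partial_\Xi\Psi$ contributes
$\av P\av Q$ to $\dv\Psi$. For $M_N$-valued $\Psi$, invariance of the Haar measure
and the identity $\overline{\partial_\Xi F}=-\partial_{\Xi^*}\bar F$ give
\begin{equation}\label{eq:ibp}
 \E\,\partial_\Psi F=-N^2\,\E[F\dv\Psi],\qquad
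 \dv\Psi^*=-\overline{\dv\Psi}.
\end{equation}
Let $\Upsilon=\dv\Psi$, and take $F=\Upsilon^{p-1}\bar\Upsilon^p$. H\"older's
inequality yields
\begin{equation}\label{eq:mom}
 \E|\Upsilon|^{2p}\le p^p\,\E\,\Gamma^p,\qquad
 \Gamma:=N^{-2}\bigl(|\partial_\Psi\Upsilon|+|\partial_\Psi\bar\Upsilon|\bigr).
\end{equation}
In our applications $\Gamma$ is at most a power of $N$. A deterministic bound
$\Gamma\prec L^2$, with $L\ge N^{-C}$, then implies $\Upsilon\prec L$.

\subsection{One resolvent}

Put $m=\av G$, which is invertible because $\Im m<0$. Define
\[
 w_A=Z-m^{-1}\av{G\hat B},\qquad w_B=m^{-1}+Z-w_A .
\]

\begin{lemma}\label{lem:one}
For $\eta\in[\eta_+,\eta_0]$, we have $\Lambda\prec1$ and
\[
 |w_A-\omega_A|+|w_B-\omega_B|+|\tr(G-R_A)D|+|\tr(G-R_B)D'|\prec\frac1{N\eta},
\]
for $D$ of type A and $D'$ of type B.
\end{lemma}

\begin{proof}
By \eqref{eq:dG}, $\dv(GD)=m\av{\hat BGD}-\av{G\hat B}\av{GD}$. For $D'$ there is
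the additional term $m\av{D'}-\av{GD'}$. These identities can be written as
\begin{equation}\label{eq:sd1}
\begin{aligned}
 \dv(GD)&=m\av{((w_A-\hat A)G-1)D},\\
 \dv(GD')&=-m\av{((w_B-\hat B)G-1)D'} .
\end{aligned}
\end{equation}
Each entry is a polynomial of degree two in traces containing one resolvent.
Such a trace is $O(\Lambda)$. Its derivative along a block of $GD$ or $GD'$ is
$O(\Lambda/\eta^2)$, and the same holds for its conjugate. Thus
$\Gamma\le C\Lambda^2/(N\eta)^2$.

Suppose that $\Lambda\prec L\le N^{\epsilon/2}$ on an interval
$[\eta',\eta_0]$ with $\eta'\ge\eta_+$. By \eqref{eq:mom}, the expressions
\eqref{eq:sd1} are $\prec L/(N\eta)$. A net makes this simultaneous in $\eta$,
and in the choices $D=E_{\alpha\beta}(w-\hat A)^{-1}$ and
$D'=E_{\alpha\beta}(w-\hat B)^{-1}$ with $w$ in a compact subset of $\{\Im w>0\}$.
When $(w_A,w_B)$ is close to $(\omega_A,\omega_B)$, we may take $w=w_A$ and
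$w=w_B$. We find that $(w_A,w_B)$ solves \eqref{eq:sub} up to
$O_\prec(L/(N\eta))$.

In addition, $w_A+w_B\in\sigma^\perp$, because $m_{11}=m_{22}$. With this
constraint, the linearization of \eqref{eq:sub} on $M_2\times M_2$ is injective,
uniformly in $\eta\in[0,\eta_0]$. Indeed, the only possible null vector is
$(\sigma,\theta_A\sigma)$, which violates the constraint. So whenever $(w_A,w_B)$
is within a small constant of $(\omega_A,\omega_B)$, it is within
$O_\prec(L/(N\eta))$.

At $\eta_0$ no closeness hypothesis is needed. There, all four matrices lie
within $O(1)$ of $i\eta_0$, where $h_A$ and $h_B$ are $\frac12$-Lipschitz.
Continuity in $\eta$ extends the bound to $[\eta',\eta_0]$. Hence $\xi\prec1$ on
this interval, and $\Lambda\prec1$ by \eqref{eq:dyadic}. Monotonicity of
$\eta|G|$ then gives $\Lambda\prec N^{\epsilon/2}$ down to $N^{-\epsilon/2}\eta'$.
After finitely many steps we reach $\eta_+$ with $L=1$. The trace estimates
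follow from \eqref{eq:sd1}, with $D,D'$ replaced by $DR_A,D'R_B$.
\end{proof}

\subsection{Two resolvents}\label{a:two}

Let $G_k=G_k(\eta_k)$ with $\eta_k\in[\eta_+,\eta_0]$, and let
$\eta=\min(\eta_1,\eta_2)$. Set
\[
 \|D\|_{12}^2:=\tr\bigl(|G_1|D|G_2|D^*\bigr).
\]
Lemma~\ref{lem:one} gives $\|D\|_{12}^2\prec1/\max(\eta_1,\eta_2)$ for every
bounded $D$.

We estimate traces of products of resolvents and insertions as follows. Write
each resolvent as $|G|^{1/2}V|G|^{1/2}$, with $V$ unitary. The trace becomes a
cyclic product of \emph{links} $|G_j|^{1/2}D|G_k|^{1/2}$, separated by unitaries.
Every link has operator norm $O(1/\eta)$. A link with $j\ne k$ is called
\emph{alternating}. Its Hilbert--Schmidt norm is $\sqrt N\|D\|_{12}$ or
$\sqrt N\|D^*\|_{12}$.

The next lemma uses only the regularity of each point separately. In particular
it applies when $(M_1,z_1)=(M_2,z_2)$.

\begin{lemma}\label{lem:system}
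Let $\Phi$ have type A, and let $\Theta_\Phi,\Theta\ge1$ be deterministic.
Suppose that $\|\Phi\|_{12}^2\prec\Theta_\Phi$, and that $\|D\|_{12}^2\prec\Theta$
for $D$ of either type. Put
\[
 \cE^2=\Theta_\Phi\min\Bigl\{\frac\Theta{N\eta},\ \frac1{N^2\eta^3}\Bigr\}.
\]
There is a random $\Sigma\in M_2$, with $|\Sigma|\prec\Theta$, such that for $D$
of type A,
\begin{align}
 \tr(G_1\Phi G_2D)&=\tr\bigl(R_{A,1}(\Phi+\Sigma)R_{A,2}D\bigr)+O_\prec(\cE),
 \label{eq:s1}\\
 (1-\cK_B\cK_A)\Sigma&=\cK_B\bigl(\cG_1^{-1}\av{R_{A,1}\Phi R_{A,2}}\cG_2^{-1}\bigr)
 +O_\prec(\cE).\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\Theta\le\eta_0/\eta$. Write $P=G_1\Phi G_2$. For $D$ of type
A and $D'$ of type B, \eqref{eq:dG} gives
\begin{equation}\label{eq:sd2}
\begin{aligned}
 \dv(PD)={}&m_1\av{((w_{A,1}-\hat A_1)P-\Phi G_2)D}\\
 &+\av P\av{\hat B_2G_2D}-\av{P\hat B_2}\av{G_2D},\\
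 \dv(PD')={}&-m_1\av{(w_{B,1}-\hat B_1)PD'}\\
 &+\av P\av{(1+\hat B_2G_2)D'}-\av{P\hat B_2}\av{G_2D'} .
\end{aligned}
\end{equation}
Each entry is a sum of products of at most two traces. At most one trace in a
product contains $P$, and that trace is $\prec\sqrt{\Theta_\Phi\Theta}$. The other
traces are $\prec1$.

We now bound $\Gamma$, where $\Psi$ is a block of $PD$ or of $PD'$. For example,
$1_2\otimes(PD)_{\alpha\beta}=\sum_\gamma E_{\gamma\alpha}PDE_{\beta\gamma}$.
In the first identity, eliminate $\hat B$ by $\hat B=Z-\hat A-G^{-1}$, and use the
second form of \eqref{eq:dG}. All insertions then have type A. In the second
identity, use the first form of \eqref{eq:dG}. Each insertion is then $\Phi$,
$\Phi^*$, or of type B. Differentiating a trace or its conjugate produces terms
of two kinds.

\emph{At most four resolvents.} There is a link carrying $\Phi$, which comes from
$\Psi$, and at least one more alternating link. Bound these two in
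Hilbert--Schmidt norm. The term is $\prec\sqrt{\Theta_\Phi\Theta}/\eta^2$.

\emph{Five resolvents.} This happens only when a trace containing $P$ or $P^*$ is
differentiated. Two links carry $\Phi$ or $\Phi^*$, and two further links are
alternating. Bound the first two in Hilbert--Schmidt norm. The next two have
operator norm $\prec\min(\sqrt{N\Theta},1/\eta)$. The term is
$\prec\Theta_\Phi\min(N\Theta,\eta^{-2})/\eta$.

Therefore $\Gamma\prec\Theta_\Phi\Theta/(N\eta)^2+\cE^2\le C\cE^2$. By
\eqref{eq:mom}, both expressions in \eqref{eq:sd2} are $\prec\cE$.

Define
\[
 \Sigma=\cG_1^{-1}\bigl(\av{P\hat B_2}+\av P(\omega_{A,2}-Z_2)\bigr),\qquad
 \Sigma'=\cG_1^{-1}\bigl(\av P\omega_{B,2}-\av{P\hat B_2}\bigr).
\]
Then $|\Sigma|\prec\Theta$ and $\Sigma+\Sigma'=\cG_1^{-1}\av P\cG_2^{-1}$. Insert
Lemma~\ref{lem:one} in \eqref{eq:sd2}, at a cost
$\sqrt{\Theta_\Phi\Theta}/(N\eta)\le C\cE$. We obtain
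\begin{align*}
 \av{R_{A,1}^{-1}PD}&=\av{(\Phi+\Sigma)R_{A,2}D}+O_\prec(\cE),\\
 \av{R_{B,1}^{-1}PD'}&=\Sigma'\av{R_{B,2}D'}+O_\prec(\cE).
\end{align*}
Replacing $D$ by $DR_{A,1}$ and taking the trace gives \eqref{eq:s1}. In the same
way, $\av P=\av{R_{B,1}\Sigma'R_{B,2}}+O_\prec(\cE)$. Up to $O_\prec(\cE)$, these
two expressions for $\av P$ say that
\[
 \Sigma'=\cG_1^{-1}\av{R_{A,1}\Phi R_{A,2}}\cG_2^{-1}+\cK_A\Sigma,
 \qquad\Sigma=\cK_B\Sigma' .
\]
This proves \eqref{eq:s2}.
\end{proof}

For one matrix, let $\Pi$ be the spectral projection of $\hat Y$ on
$[-\eta_*,\eta_*]$. At $\eta=0$, the matrix $R_BR_B^*$ is block diagonal. Let
$\ell^L,\ell^R$ be the states on $M_N$ whose densities are proportional to its
two blocks, and put
\[
 \ell(\Phi)=\diag\bigl(\ell^L(\Phi_{11}),\ell^R(\Phi_{22})\bigr)\in M_2 .
\]
This is deterministic when $\Phi$ has type B.

\begin{proposition}\label{prop:two}
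\emph{(a)} At a regular pair, $\|\Phi\|_{12}\prec1$ for $\Phi$ of either type and
$\eta_k\in[\eta_+,\eta_0]$. At $\eta_1=\eta_2=\eta_+$, we have
$\E\av{G_1\delta G_2}\to\Gtwo\delta$ for every $\delta\in M_2$.

\emph{(b)} At a regular point, $\|\Pi(\Phi-\ell(\Phi))\Pi\|\prec N^{-1/6}$ for
$\Phi$ of type B.
\end{proposition}

\begin{proof}
(a) By regularity and \eqref{eq:contr}, the inverses of $1-\cK_B\cK_A$ and
$1-\cK_A\cK_B$ are bounded uniformly on $[0,\eta_0]^2$. Suppose that one number
$\Theta$ is admissible for all $\eta_k\in[\eta_+,\eta_0]$; this holds for
$\Theta=N$. Lemma~\ref{lem:system} gives
\[
 \tr(G_1\Phi G_2D)\prec1+N^{-\epsilon/2}\Theta
\]
for $\Phi,D$ of type A, and by symmetry for $\Phi,D$ of type B. Since
$I=\frac i2(G+\sigma G\sigma)$, the same bound holds for
$\tr(I_1\Phi I_2\Phi^*)$. By \eqref{eq:dyadic}, $1+N^{-\epsilon/2}\Theta$ is again
admissible. Finitely many iterations give $\Theta=1$.

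For $\Phi=\delta$, equation \eqref{eq:s2} now reads
\[
 (1-\cK_B\cK_A)(\delta+\Sigma)=(1+\cK_B)\delta+O_\prec(N^{-\epsilon/2}).
\]
Insert this in \eqref{eq:s1}, take expectations, and let $N\to\infty$.

(b) By symmetry we may prove the statement for type A, with $\ell$ defined from
$R_A$. Call $\Phi$ centred if $\ell(\Phi)=0$. This property is preserved by
adjoints, and by multiplication by $\sigma$ on either side. Apply
Lemma~\ref{lem:system} with the same matrix and point twice, with
$\eta_k\ge\eta_*$ and $\Theta=\eta_0/\max\eta_k$. Then
$\cE\le\sqrt{\Theta_\Phi}$.

In \eqref{eq:s1} and \eqref{eq:s2}, replace all deterministic coefficients by
their values at $\eta_1=\eta_2=0$. This costs
$C(\eta_1+\eta_2)(1+|\Sigma|)\prec1$. By regularity, \eqref{eq:s2} gives
$\Sigma\in\C\sigma+O_\prec(1+\cE)$. For centred $D$,
\[
 \tr(R_A\sigma R_AD)=-\tr(R_AR_A^*\sigma D)=0 .
\]
Hence $\tr(G_1\Phi G_2D)\prec\sqrt{\Theta_\Phi}$. As in (a), a bound
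$\Theta_\Phi$ valid for all centred $\Phi$ and all $\eta_k\ge\eta_*$ can thus be
replaced by its square root. Iteration gives $\|\Phi\|_{12}\prec1$ for centred
$\Phi$. Taking $\eta_1=\eta_2=\eta_*$, we conclude that
\[
 \|\Pi\Phi\Pi\|_{\rm HS}^2\le2N\eta_*^2\|\Phi\|_{12}^2\prec N^{-1/3}.\qedhere
\]
\end{proof}

\subsection{The Ward identity}\label{a:ward}

Fix $K\ge2$. For $\eta\ge N^{-K}$, all quantities in this section are bounded by
a power of $N$. The exceptional events implicit in $\prec$ are therefore
negligible in expectations. Consider the vector field and the deterministic
number
\[
 \Psi=[B^*,S],\qquad
 \kappa=\ell^L(BB^*)+\ell^R(B^*B)-2\Re\bigl[\ell^L(B^*)\ell^R(B)\bigr].
\]
The number $\kappa$ is at least the variance $\ell^R(B^*B)-|\ell^R(B)|^2$. The
density of $\ell^R$ is bounded below, and $b$ is not scalar by \eqref{eq:theta}.
Hence $\kappa\ge c>0$.

\begin{lemma}\label{lem:div}
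For $N^{-K}\le\eta\le\eta_+$, we have $\Im\dv\Psi\prec N^{-1/6}\Lambda^2$. For
$N^{-K}\le\eta\le\eta_0$, we have $\E\xi^2\le C$ and $\E\Lambda^2\le C\log^2N$.
\end{lemma}

\begin{proof}
By \eqref{eq:dG}, $\partial_\Xi S=-I^L[\Xi,B]I^R+S[\Xi,B^*]S$. With
$t_j=\tr(B^{*j}S)$, this gives $\dv\Psi=\mathcal P+\mathcal Q$, where
\begin{align*}
 \mathcal P&=\xi\bigl[\tr(BB^*I^L)+\tr(B^*BI^R)\bigr]
 -2\Re\bigl[\tr(B^*I^L)\tr(BI^R)\bigr],\\
 \mathcal Q&=2\bigl(t_1^2-t_0t_2+t_1-t_0\tr B^*\bigr).
\end{align*}
Note that $\mathcal P$ is real.

Write the singular value decomposition $Y=\sum s_iu_iv_i^*$, and let $\phi$ be a
monomial in $B,B^*$. By Proposition~\ref{prop:two}(b), simultaneously for all
$s_i\le\eta_*$,
\[
 |u_i^*\phi u_i-\ell^L(\phi)|+|v_i^*\phi v_i-\ell^R(\phi)|+|v_i^*\phi u_i|
 \prec N^{-1/6}.
\]
For the remaining singular values, Lemma~\ref{lem:one} gives
$N^{-1}\sum_{s_i>\eta_*}s_i^{-1}\prec1$. They contribute $O_\prec(\eta/\eta_*)$
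to $\tr(\phi I^L)$ and $\tr(\phi I^R)$. For $\eta\le\eta_+$, it follows that
\[
 \mathcal P=\kappa\xi^2+O_\prec(N^{-1/6}\Lambda^2).
\]

Next, let $\eta'=N^{-3/4}$. For $\eta\le\eta'$,
\[
 0\le\frac s{s^2+\eta^2}-\frac s{s^2+\eta'^2}
 \le\min\Bigl\{\frac1{\sqrt{s^2+\eta^2}},\frac{\eta'^2}{s^3}\Bigr\}.
\]
Use the first bound for $s_i\le\eta_*$ and the second for $s_i>\eta_*$. This gives
$|t_j(\eta)-t_j(\eta')|\prec N^{-1/6}\Lambda$. By Lemma~\ref{lem:one},
$t_j(\eta')$ is within $O_\prec(N^{-1/4})$ of a bounded deterministic number. So
$\mathcal Q(\eta')=\mathcal Q_0+O_\prec(N^{-1/4})$, with $\mathcal Q_0$ bounded
and deterministic. Since $\E\dv\Psi=0$ at $\eta'$ and $\mathcal P$ is real, we may
take $\mathcal Q_0$ real. For $\eta\le\eta_+$ we have shown that
\begin{equation}\label{eq:div}
 \dv\Psi=\kappa\xi^2+\mathcal Q_0+O_\prec(N^{-1/6}\Lambda^2).
\end{equation}
This proves the first assertion.

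Let $W$ be the supremum of $\E\xi^2$ over $[N^{-K},\eta_0]$, which is finite. By
\eqref{eq:dyadic}, $\E\Lambda^2\le C(1+W)\log^2N$. Take expectations in
\eqref{eq:div} for $\eta\le\eta_+$, and use Lemma~\ref{lem:one} for
$\eta\ge\eta_+$. We get $W\le C+N^{-1/7}(1+W)$, so $W$ is bounded.
\end{proof}

\begin{proposition}[Independence of the regularization]\label{prop:ward}
At a regular pair, take $\eta_1=\eta_2=\eta$ and $F=\tr S_1^*S_2$. For large $N$
and $N^{-K}\le\eta\le\eta_+$,
\[
 \Bigl|\eta\frac{\mathrm d}{\mathrm d\eta}\E F\Bigr|\le N^{-1/9}.
\]
\end{proposition}

\begin{proof}
We have $|G(\eta)|\le(1+\eta_+\|G(\eta)\|)\,|G(\eta_+)|$ and $\|G\|\le N\Lambda$.
Proposition~\ref{prop:two}(a) and the monotonicity of $\eta|G|$ therefore give
\begin{equation}\label{eq:micro}
 \|D\|_{12}^2\prec N^{2\epsilon}\Lambda_1\Lambda_2
 \quad\text{for $D$ of type B},\qquad N\eta\Lambda_k\prec N^\epsilon .
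\end{equation}
In particular $F\prec N^{2\epsilon}\Lambda_1\Lambda_2$.

Below, symbols without an index refer to the first matrix. We apply
\eqref{eq:ibp} to the field $\Xi=\Psi+\Psi^*$, whose divergence is
$2i\Im\dv\Psi$:
\begin{equation}\label{eq:ward}
 \eta^2\,\E\tr\bigl[(\partial_\Xi S_1^*)S_2\bigr]
 +\eta^2\,\E\tr\bigl[S_1^*\,\partial_\Xi S_2\bigr]
 =-2i(N\eta)^2\,\E\bigl[F\,\Im\dv\Psi\bigr].
\end{equation}

\emph{The right side.} By Lemma~\ref{lem:div} and \eqref{eq:micro},
\[
 (N\eta)^2F\,\Im\dv\Psi\prec N^{-1/6+4\epsilon}\Lambda_1\Lambda_2 .
\]

\emph{The second term.} The trace $\tr[S_1^*\partial_\Xi S_2]$ is a sum of traces
with four alternating links of type B. Thus
\[
 \eta^2\tr[S_1^*\partial_\Xi S_2]\prec
 \frac{\eta^2}N\bigl(N^{1+2\epsilon}\Lambda_1\Lambda_2\bigr)^2
 \prec N^{-1+6\epsilon}\Lambda_1\Lambda_2 .
\]

\emph{The first term.} The matrix $\partial_\Xi S^*$ is the $(2,1)$ block of
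$G[\Xi,\hat B]G$. The commutator $[\Xi,\hat B]$ is a finite sum of terms
$\pm\Phi G\Phi'$, where $\Phi$ and $\Phi'$ are matrix units tensored with
monomials in $B,B^*$. Splitting with $\Pi$ and using
Proposition~\ref{prop:two}(b), we get
\[
 \eta\,\bigl\||G|^{1/2}(\Phi-\ell(\Phi))|G|^{1/2}\bigr\|
 \prec N^{-1/6}+\sqrt{\eta/\eta_*}\le2N^{-1/6+\epsilon/2}.
\]
Each trace in the first term has one link carrying $\Phi$, one carrying $\Phi'$,
and two alternating links. Replacing $\Phi,\Phi'$ by $\ell(\Phi),\ell(\Phi')$
therefore changes $\eta^2\tr[(\partial_\Xi S_1^*)S_2]$ by
$O_\prec(N^{-1/6+3\epsilon}\Lambda_1\Lambda_2)$.

It remains to carry out this replacement. The $(1,2)$ block of $[\Xi,\hat B]$ is
$[\Psi,B]+[\Psi^*,B]$. For monomials $\phi,\phi'$,
\begin{align*}
 E_{12}\otimes\phi S\phi'&=(E_{11}\otimes\phi)\,G\,(E_{22}\otimes\phi'),\\
 E_{12}\otimes\phi S^*\phi'&=(E_{12}\otimes\phi)\,G\,(E_{12}\otimes\phi').
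\end{align*}
So $\phi S\phi'$ becomes $\ell^L(\phi)\ell^R(\phi')S$, while $\phi S^*\phi'$
becomes zero. Since
\[
 [\Psi,B]=-(BB^*S+SB^*B-BSB^*-B^*SB),
\]
the $(1,2)$ block becomes $-\kappa S$. In the same way, using
$[\Psi^*,B^*]=-[\Psi,B]^*$, the $(2,1)$ block becomes $\kappa S^*$. This variation
leaves $Y^*Y$ unchanged; it is the rotation of phases described in the
introduction. Consequently $\partial_\Xi S^*$ is replaced by
\[
 -\kappa\bigl(S^*SS^*+I^RS^*I^L\bigr)=-\kappa(Y^*Y+\eta^2)^{-2}Y^*
 =\frac\kappa{2\eta}\,\partial_\eta S^* .
\]

Insert the three estimates in \eqref{eq:ward}. Lemma~\ref{lem:div} gives
$\E\Lambda_1\Lambda_2\le C\log^2N$, and $\kappa\ge c$ is deterministic. Hence
$\E\tr[(\eta\partial_\eta S_1^*)S_2]=O(N^{-1/8})$. Exchanging the two indices and
conjugating gives the same bound for $\E\tr[S_1^*\,\eta\partial_\eta S_2]$.
\end{proof}

\subsection{A dimension inequality}

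To reach $\eta=0$, we need a joint negative moment of the two smallest singular
values. This requires a bound on the probability that approximate null vectors
are almost linearly dependent. We first prove the underlying statement for the
limiting operators. It is in the spirit of King's stability criterion
\cite{King}.

Let $n\in\{1,2\}$, and use only the indices $k\le n$. In this subsection,
$\hat a$, $\hat b$, $Z$, $\omega_a$, $\nu_a$, $X_a$, $\cG$, $\sigma$, and so on,
denote direct sums over $k\le n$ of the limiting objects at $\eta=0$. Write
vectors of $\C^{4n}$ as $(x,y)$ with $x,y\in\C^{2n}$. In
$\C^{4n}\otimes L^2(\mathcal A)$, consider the graphs
\[
 V_a=\{y=(Z-\hat a)x\},\qquad V_b=\{y=\hat bx\}.
\]
For a subspace $F\subset\C^{4n}$, let $d_a(F)$ be the von Neumann dimension of
$V_a\cap(F\otimes L^2(\mathcal A))$. Define $d_b(F)$ in the same way.

\begin{lemma}\label{lem:dim}
Suppose that $F\ne\C^{4n}$, and that no coordinate of $x$ vanishes identically on
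$F$. Then $d_a(F)+d_b(F)<\dim F$.
\end{lemma}

\begin{proof}
Use the coordinates $p=(\omega_a-Z)x+y$ and $q=\omega_bx-y$. Since
$p+q=\cG^{-1}x$, we have
\[
 V_a=\{q=X_ap\},\qquad V_b=\{p=X_bq\}.
\]
Give $\C^{4n}$ the squared norm $|\nu_a^{-1/2}p|^2+|\nu_b^{-1/2}q|^2$. Introduce
the positive definite forms
\begin{align*}
 H_a&=|\nu_a^{-1/2}((\Re\omega_a-Z)x+y)|^2+|\nu_a^{1/2}x|^2
 =|\nu_a^{-1/2}p|^2+2\Im(y^*x),\\
 H_b&=|\nu_b^{-1/2}((\Re\omega_b)x-y)|^2+|\nu_b^{1/2}x|^2
 =|\nu_b^{-1/2}q|^2-2\Im(y^*x).
\end{align*}
As operators for the new norm, they satisfy $H_a+H_b=1$.

In the orthonormal coordinates $(\nu_a^{-1/2}p,\nu_b^{-1/2}q)$, the space $V_a$ is
the range of the column $J=(1,(\nu_a/\nu_b)^{1/2}X_a)^{\mathsf T}$. By
\eqref{eq:theta}, $\av{JJ^*}=1$. Since $\Im(y^*x)$ vanishes on $V_a$, we also have
$J^*H_aJ=1$.

Let $Q$ be the orthogonal projection on $F$ for the new norm, and let $e$ be the
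kernel projection of $(1-Q)J$. The matrix $\av{JeJ^*}$ is at most one and is
supported on $F$. Hence it is at most $Q$, and
\[
 d_a(F)=(\Tr\otimes\tau)(e)=\Tr\bigl(H_a\av{JeJ^*}\bigr)\le\Tr(H_aQ).
\]
Adding the same inequality for $b$ gives $d_a(F)+d_b(F)\le\dim F$.

Suppose that equality holds. Since $H_a>0$, we get $\av{JeJ^*}=Q$. Then
$\av{QJ(1-e)J^*Q}=0$, so $QJ=Je$. Thus $Q$ preserves $V_a$, and likewise $V_b$.

We now determine the algebra $\mathcal Z$ of all matrices $T\in M_{4n}$ that
preserve both spaces. In the coordinates $(p,q)$, invariance of $V_a$ reads
\begin{equation}\label{eq:ric}
 T_{21}+T_{22}X_a=X_a(T_{11}+T_{12}X_a).
\end{equation}
Hence $T_{21}=\av{X_aT_{12}X_a}$, and similarly $T_{12}=\av{X_bT_{21}X_b}$. By
\eqref{eq:K}, each $2\times2$ block of $T_{12}\cG^{-1}$ is a null vector of the
corresponding operator $1-\cK_b\cK_a$. By regularity, $T_{12}$ lies in a fixed
space of dimension $n$.

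If $T_{12}=0$, then $T_{21}=0$. In that case $T_{11}$ determines $T$, by
\eqref{eq:ric} and $\av{X_aX_a^*}>0$. The map
$T^0(x,y)=(\sigma x,-\sigma y)$ belongs to $\mathcal Z$, and
$T^0_{12}=2i\nu_a\sigma\cG$ is invertible. Since $(TT^0)_{12}=T_{11}T^0_{12}$, the
elements with $T_{12}=0$ form a space of dimension at most $n$. Therefore
$\dim\mathcal Z\le2n$.

On the other hand, $\mathcal Z$ contains $2n$ complementary coordinate
projections, namely the restrictions of $\frac12(1\pm T^0)$ to each index $k$.
Each of them keeps exactly one coordinate of $x$. They span $\mathcal Z$, so $Q$
is the sum of some of them. The hypothesis on the coordinates forces $Q=1$, which
contradicts $F\ne\C^{4n}$.
\end{proof}

\subsection{Approximate null vectors}

Given unit vectors $u_k,v_k\in\C^N$ for $k\le n$, let $\mathbf X$ be the
$N\times4n$ matrix with columns $u_k,v_k,B_kv_k,B_k^*u_k$. Let $\Omega_\gamma$ be
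the event that such vectors exist with
\[
 \|Y_kv_k\|\le\gamma,\qquad\|Y_k^*u_k\|\le\gamma\quad(k\le n),\qquad
 s_{\min}(\mathbf X)\le\gamma .
\]

\begin{lemma}\label{lem:net}
There are $c,\gamma_0>0$ such that $\Pp(\Omega_\gamma)\le\gamma^{cN}$ for all large
$N$ and all $0<\gamma\le\gamma_0$.
\end{lemma}

\begin{proof}
Put $x=(u_k,v_k)_{k\le n}$, and identify $\mathbf X$ with
$(x,\hat Bx)\in\C^{4n}\otimes\C^N$. Then $U^*\mathbf X$ lies in the deterministic
graph of $U^*\hat BU$. Also, $\mathbf X$ is within $2\gamma$ of the deterministic
graph of $Z-\hat A$.

Let $P_F$ denote the Euclidean projection on $F\subset\C^{4n}$. Suppose that
$\|(1-P_F)\mathbf X\|\le\frac12$. As the $u_k,v_k$ are unit vectors, each of the
$2n$ coordinate vectors $e_j$ of $x$ then satisfies $\|P_Fe_j\|\ge c_0$, for a
constant $c_0>0$. Let $\mathcal F$ be the compact family of proper subspaces with
this property.

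Let $n_A(F)$ count the singular values at most $\epsilon_0$ of the map
$x\mapsto(1-P_F)(x,(Z-\hat A)x)$. Define $n_B(F)$ from $\hat B$ in the same way.
The counting measures of these singular values, divided by $N$, converge weakly.
Their limits have masses $d_a(F)$ and $d_b(F)$ at zero, and the singular values
are uniformly Lipschitz in $P_F$. By Lemma~\ref{lem:dim} and compactness, there
are $\epsilon_0,\delta_0\in(0,1)$ such that, for large $N$,
\begin{equation}\label{eq:gap}
 n_A(F)+n_B(F)\le N(\dim F-\delta_0)\qquad(F\in\mathcal F).
\end{equation}

Put $\beta=\delta_0/16$. On $\Omega_\gamma$, the matrix $\mathbf X$ has a singular
value at least one, and a singular value at most $\gamma$. So for some
$r\in\{\gamma^{\beta^j}:0\le j\le7\}$, it has no singular value in $(r,r^\beta]$.
Let $d$ be the number of singular values above $r^\beta$; then $1\le d<4n$. There
is $F\in\mathcal F$ of dimension $d$ with $\|(1-P_F)\mathbf X\|\le Cr$. We may
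choose $F$ from an $r$-net of $\mathcal F$, of size at most $r^{-C}$.

Fix $r$ and $F$. The vector $x$ is bounded, and it lies within $Cr$ of a
deterministic subspace of complex dimension $n_A(F)$. Hence $\mathbf X$ is within
$Cr$ of a deterministic set of at most $C^Nr^{-2n_A(F)}$ points $\mathbf X'$.
Likewise, $U^*\mathbf X$ is within $Cr$ of a deterministic set of at most
$C^Nr^{-2n_B(F)}$ points $\mathbf X''$. We need only those $\mathbf X''$ with $d$
singular values at least $r^\beta/2$.

For such a pair, the event $\|U\mathbf X''-\mathbf X'\|\le Cr$ confines the images
under $U$ of $d$ orthonormal vectors to given balls of radius $Cr^{1-\beta}$.
Exposing these images one at a time, we see that it has probability at most
$(Cr^{1-\beta})^{2d(N-d)}$. By \eqref{eq:gap}, the union bound over
$F,\mathbf X',\mathbf X''$ is at most
\[
 C^Nr^{2N(\delta_0-7\beta)-C}\le C^Nr^{N\delta_0}.
\]
Since $r\le\gamma^{\beta^7}$, the lemma follows for small $\gamma_0$.
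\end{proof}

\subsection{A joint negative moment}

Write $s_k=s_{\min}(Y_k)$. Small singular values in Haar models were estimated
through local perturbations of $U$ in \cite{RV}. Here we need exponents large
enough to integrate $1/(s_1s_2)$, and we obtain them from the area formula.

\begin{proposition}\label{prop:neg}
At a regular pair, $\E(s_1s_2)^{-4/3}\le N^C$ for large $N$, where $C$ is an
absolute constant.
\end{proposition}

\begin{proof}
If $\det Y_k$ vanished identically, we would have $\xi\ge1/(N\eta)$. This
contradicts Lemma~\ref{lem:div} at $\eta=N^{-2}$. Being real analytic in $U$, the
determinant is therefore almost surely non-zero.

Fix $n\in\{1,2\}$ and indices $i_k,j_k$ for $k\le n$. Put
$f_k=1/(Y_k^{-1})_{i_kj_k}$ wherever this is defined. Let $v_k$ and $u_k$ be the
unit vectors in the directions of $Y_k^{-1}e_{j_k}$ and $(Y_k^{-1})^*e_{i_k}$.
Both unnormalized vectors have length at least $1/|f_k|$. Hence
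\begin{equation}\label{eq:f}
 \|Y_kv_k\|,\ \|Y_k^*u_k\|\le|f_k|,\qquad
 \partial_\Xi f_k=c_k\Tr\bigl(\Xi\,[B_k,v_ku_k^*]\bigr),\quad|c_k|\ge1 .
\end{equation}
Write $[B_k,v_ku_k^*]=T_{2k-1}+iT_{2k}$, with $T_l$ Hermitian and traceless.

Take independent uniform unit vectors $x_1,\dots,x_{2n}$, independent of $U$. For
$\vartheta\in[0,2\pi)^{2n}$, set
\[
 U_\vartheta=e^{i\vartheta_1x_1x_1^*}\cdots e^{i\vartheta_{2n}x_{2n}x_{2n}^*}\,U .
\]
The map $\vartheta\mapsto(f_k(U_\vartheta))_{k\le n}\in\C^n$ is rational of degree
$O(N)$ in the $\cos\vartheta_j$ and $\sin\vartheta_j$. By B\'ezout's theorem, each
value has at most $(CN)^{2n}$ preimages at which the Jacobian $\mathcal J$ is
non-zero. The area formula gives
\[
 \int|\mathcal J(\vartheta)|\,\mathbf 1\{|f_k(U_\vartheta)|\le Nr_k\ \forall k\}\,
 \mathrm d\vartheta\le N^C\prod_{k\le n}r_k^2 .
\]
We have $\partial_{\vartheta_j}U_\vartheta=ix_j'x_j'^*U_\vartheta$, where $x_j'$ is
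the image of $x_j$ under the first $j-1$ factors. The tuple
$(U_\vartheta,x_1',\dots,x_{2n}')$ has the same law as $(U,x_1,\dots,x_{2n})$.
So the expectation of the integrand does not depend on $\vartheta$. By
\eqref{eq:f},
\begin{equation}\label{eq:area}
 \E\bigl[|\Delta|\,\mathbf 1\{|f_k|\le Nr_k\ \forall k\}\bigr]\le N^C\prod_kr_k^2,
 \qquad\Delta:=\det(x_j^*T_lx_j)_{j,l\le2n}.
\end{equation}

Given $U$, the rows in $\Delta$ are independent and identically distributed, with
second moments $\Tr(T_lT_{l'})/(N(N+1))$. For real $\lambda$, we can write
$\sum_l\lambda_lT_l=\mathbf XC_\lambda\mathbf X^*$ with
$\|C_\lambda\|_{\rm HS}=|\lambda|$. If $s_{\min}(\mathbf X)>\gamma$, the Gram
matrix of the $T_l$ is therefore at least $\gamma^4$. The conditional mean of
$\Delta^2$ is $(2n)!$ times the determinant of the second-moment matrix, and
$|\Delta|\le C$. Thus, when $s_{\min}(\mathbf X)>\gamma$,
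\begin{equation}\label{eq:jac}
 \E\bigl[|\Delta|\bigm|U\bigr]\ge N^{-C}\gamma^{16}.
\end{equation}

If $s_k\le r_k$, a largest entry of $Y_k^{-1}$ gives $|f_k|\le Nr_k$. Sum
\eqref{eq:area} over all choices of indices, and use \eqref{eq:f}, \eqref{eq:jac}
and Lemma~\ref{lem:net}. For $N\max_kr_k\le\gamma\le\gamma_0$, we obtain
\begin{equation}\label{eq:ball}
 \Pp(s_k\le r_k\ \forall k\le n)\le N^C\gamma^{-16}\prod_{k\le n}r_k^2+\gamma^{cN}.
\end{equation}

We claim that $\Pp(s_1\le r_1,s_2\le r_2)\le N^C(r_1r_2)^{7/5}$ for all
$r_1,r_2\le\eta_0$. By symmetry, assume that $r_1\le r_2$. The claim is trivial
for $r_1>N^{-10}$. Otherwise take $\gamma=r_1^{1/100}$. If $r_2\le r_1^{1/4}$,
then \eqref{eq:ball} with $n=2$ gives the bound $N^Cr_1^{1.84}r_2^2$. If
$r_2>r_1^{1/4}$, then \eqref{eq:ball} with $n=1$ gives $N^Cr_1^{1.84}$, and
$r_1^{1.84}\le r_1^{7/4}\le(r_1r_2)^{7/5}$. This proves the claim. Since
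$s_k\le\eta_0$ and $7/5>4/3$, summation over dyadic values of $r_1,r_2$ completes
the proof.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $F(\eta)=\tr S_1(\eta)^*S_2(\eta)$. By Proposition~\ref{prop:neg}, $F(0)$ is
integrable, and $D_N=\E F(0)$. We have $\|S_k(\eta)\|\le1/s_k$ and
$\|S_k(\eta)-S_k(0)\|\le\eta^{1/3}s_k^{-4/3}$. Hence
\[
 \E|F(\eta)-F(0)|\le C\eta^{1/3}\,\E(s_1s_2)^{-4/3}\le N^C\eta^{1/3}.
\]
Choose $K$ so that this tends to zero at $\eta=N^{-K}$.
Proposition~\ref{prop:ward} gives
\[
 |\E F(N^{-K})-\E F(\eta_+)|\le KN^{-1/9}\log N .
\]
Proposition~\ref{prop:two}(a), with $\delta=E_{11}$, gives
$\E F(\eta_+)\to D(z_1,z_2)$. This holds along every sequence of points
converging to a regular pair. So $D_N\to D$ uniformly on compact sets of regular
pairs.

For the overlaps, a partition of unity lets us assume that $\varphi$ is supported
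in a product of two open discs whose closure consists of regular pairs. By
Proposition~\ref{prop:neg} and Fubini's theorem, $1/(s_1s_2)$ is almost surely
integrable on this product. A pole of order at least two is not integrable in the
plane. Thus both resolvents almost surely have only simple poles in the discs,
and \eqref{eq:dbar} gives
\[
 \frac1N\sum_{\lambda,\mu}\varphi(\lambda,\mu)\,\mathcal O_{\lambda\mu}
 =\frac1{\pi^2}\iint(\partial_{\bar z_1}\partial_{z_2}\varphi)\,
 \tr\bigl[Y_1^{-1}(Y_2^{-1})^*\bigr]\,\mathrm d^2z_1\,\mathrm d^2z_2 .
\]
The right side is integrable, by the same proposition. Take expectations, let
$N\to\infty$, and integrate by parts.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ATTZ} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski. On the determinantal structure of conditional overlaps for the complex Ginibre ensemble. \emph{Random Matrices Theory Appl.} 9, 2020.
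\bibitem{BES} Z. Bao, L. Erd\H os and K. Schnelli. Convergence rate for spectral distribution of addition of random matrices. \emph{Adv. Math.} 319, 2017.
\bibitem{BMS} S. Belinschi, T. Mai and R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732, 2017.
\bibitem{BSS} S. Belinschi, P. \'Sniady and R. Speicher. Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method. \emph{Linear Algebra Appl.} 537, 2018.
\bibitem{BZ} F. Benaych-Georges and O. Zeitouni. Eigenvectors of non normal random matrices. \emph{Electron. Commun. Probab.} 23, 2018.
\bibitem{BD} P. Bourgade and G. Dubach. The distribution of overlaps between eigenvectors of Ginibre matrices. \emph{Probab. Theory Related Fields} 177, 2020.
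\bibitem{B} P. Bousseyroux. A rank-two spherical transform for eigenvector and singular-vector overlaps. arXiv:2609.22334, 2026.
\bibitem{BP} P. Bousseyroux and M. Potters. R-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360, 2026.
\bibitem{CM} J. T. Chalker and B. Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. \emph{Phys. Rev. Lett.} 81, 1998.
\bibitem{CEHS} G. Cipolloni, L. Erd\H os, J. Henheik and D. Schr\"oder. Optimal lower bound on eigenvector overlaps for non-Hermitian ensembles. \emph{J. Funct. Anal.} 287, 2024.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.} 388, 2021.
\bibitem{CEX} G. Cipolloni, L. Erd\H os and Y. Xu. Optimal decay of eigenvector overlap for non-Hermitian random matrices. arXiv:2411.16572.
\bibitem{CR} N. Crawford and R. Rosenthal. Eigenvector correlations in the complex Ginibre ensemble. \emph{Ann. Appl. Probab.} 32, 2022.
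\bibitem{Dubach} G. Dubach. On eigenvector statistics in the spherical and truncated unitary ensembles. \emph{Electron. J. Probab.} 26, 2021.
\bibitem{Janik} R. A. Janik, W. N\"orenberg, M. A. Nowak, G. Papp and I. Zahed. Correlations of eigenvectors for non-Hermitian random-matrix models. \emph{Phys. Rev. E} 60, 1999.
\bibitem{Kargin} V. Kargin. Subordination for the sum of two random matrices. \emph{Ann. Probab.} 43, 2015.
\bibitem{King} A. D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.} 45, 1994.
\bibitem{Lehner} F. Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183, 2001.
\bibitem{MC} B. Mehlig and J. T. Chalker. Statistical properties of eigenvectors in non-Hermitian Gaussian random matrix ensembles. \emph{J. Math. Phys.} 41, 2000.
\bibitem{NT} M. A. Nowak and W. Tarnowski. Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach. \emph{J. High Energy Phys.}, 2018. arXiv:1801.02526.
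\bibitem{Osman} M. Osman. Universality for diagonal eigenvector overlaps of non-Hermitian random matrices. arXiv:2409.16144.
\bibitem{PV} L. Pastur and V. Vasilchuk. On the law of addition of random matrices. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{RV} M. Rudelson and R. Vershynin. Invertibility of random matrices: unitary and orthogonal perturbations. \emph{J. Amer. Math. Soc.} 27, 2014.
\end{thebibliography}

\end{document}
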